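# Inverse Linear Quadratic Formation Control with Hidden Agents: Identifying Randomly Perturbed Networks from Logarithmically Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies inverse optimal control for a finite-horizon linear quadratic formation in which almost all agents are hidden. The $N$ agents are identical single integrators coupled through the Laplacian of a connected unweighted graph. Only noisy positions of $m$ agents are recorded, and the inputs and noise covariances are unknown. The horizon is at least $2N$, and the initial positions of the observed agents are nondegenerate and uncorrelated with those of the others. Under an integer version of the observability condition, the first two moments of the data determine the number of agents, the input weight, the whole graph up to relabeling, and each agent's target relative to its mean initial position.

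The main result is that a slight random perturbation of *any* graph satisfies this condition. If each pair of agents has its link toggled independently with probability $p$, where $(1+\varepsilon)\log N/N\le p\le 1/2$, then $m\ge C\log N/\log(Np)$ randomly chosen agents suffice with probability at least $1-e^{-cm}-o(1)$. The lower threshold on $p$ is sharp. A second perturbation, which changes only $O(N)$ links on average, needs $O(\log N)$ observed agents. A consistent estimator is also provided.

## 1. Introduction

Inverse optimal control (IOC) goes back to Kalman [2] and seeks the cost that explains an observed optimal behavior. For finite-horizon linear quadratic problems, identifiability and consistent estimation are studied in [3,4,5], and unknown dynamics in [6,7]. Li, Yu, Fang and Chen [1] treat linear quadratic tracking (LQT) with an unknown target. They apply their method to formations, where the cost encodes an interaction graph and the intents of the agents. The states and inputs of all agents must be observed, and partial observation is left open.

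Hidden agents are the main difficulty in network identification. Candidate graphs for a consensus network are narrowed down in [8], and hidden leaders are recovered under structural assumptions in [9]. Graphs satisfying a two-points condition are determined within that class by boundary spectral data [10]. The weights of a known graph can be identified from a zero forcing set [11], but in a uniformly random graph such a set contains all but $O(\log N)$ vertices [12]. These results leave open whether a few agents can reveal a large network with no special structure.

The approach taken here uses the integrality of the Laplacian. This idea is due to Wang and Xu [13], who studied the generalized adjacency spectrum through the arithmetic of the walk matrix. The closest result is the theorem of Xiang [14] that this spectrum determines almost every graph. That theorem concerns dense uniformly random graphs and a probe vector supported on all vertices. Spectral determination of sparse graphs is raised as a question in [15]. For random Laplacians, eigenvalue gaps and real eigenvectors are analyzed in [16] at fixed edge density, and the sparse case is listed there as open.

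This paper treats local observations, sparse graphs and arbitrary underlying topologies. Its contributions are as follows.

(i) For identical single integrators on an unweighted graph, an identifiability condition is given that can be tested from the moments of the data. Under Assumptions 1–3 and a horizon of at least $2N$, it yields the graph, the input weight and all targets relative to the mean initial positions (Theorem 1), together with a consistent estimator (Theorem 2).

(ii) The condition is proved to hold, with probability at least $1-e^{-cm}-o(1)$, for $m\ge C\log N/\log(Np)$ random agents in a random perturbation of any graph (Theorem 3). This covers Erdős–Rényi networks down to $1+\varepsilon$ times the connectivity threshold, as well as perturbations of bounded average degree. For $p\ge N^{-1+a}$ with fixed $a>0$, the number of agents needed at a given confidence does not grow with $N$.

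Several ideas in the proof are borrowed. The perturbation model is that of smoothed analysis, as used for graph isomorphism in [17]. Keeping a short list of dangerous primes comes from Nguyen and Wood [18], and it is extended here from $\mathbb Z$ to $\mathbb Z[z]$. Exchanging neighbors while fixing a principal submatrix of a Laplacian is used in [16]. Treating a nullity as a random walk follows [19].

*Notations:* $e_i$ is a standard basis vector and $\mathbf 1$ is the all-ones vector. $L_T$ is the principal submatrix of $L$ indexed by $T$, and $a_{ij}\in\{0,1\}$ indicates the link between agents $i$ and $j$. For $t\in\mathbb R/\mathbb Z$, $\|t\|_{\mathbb T}$ is the distance to zero. Finally, $\binom{n}{\le k}=\sum_{i\le k}\binom ni$, and logarithms are natural.

## 2. Problem Formulation

The formation problem of [1] is considered for identical single integrators, as in the example of that paper:

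$$
\min_{u_k}\ \mathbb E\sum_{k=0}^{K}\Big[(x_{k+1}-d)^\top(L+I_N)(x_{k+1}-d)+r\,u_k^\top u_k\Big]
\quad\text{s.t.}\quad x_{k+1}=x_k+\tau u_k+w_k. \tag{1}
$$

Here $x_k,u_k,d\in\mathbb R^N$. In several spatial dimensions the coordinates decouple, so one coordinate is enough. A set $S$ of $m$ agents is observed through

$$
y_k=E^\top x_k+\eta_k,\qquad k=0,\dots,K+1,
$$

where $E$ has the columns $e_i$, $i\in S$.

**Assumption 1.** $L$ is the Laplacian of a connected simple graph with unit weights, and $r>0$. The step $\tau>0$ and the horizon $K$ are known.

**Assumption 2.** The vectors $x_0,w_0,\dots,w_K,\eta_0,\dots,\eta_{K+1}$ are independent and have finite second moments. The noises have zero mean and arbitrary unknown covariances.

**Assumption 3.** The initial positions of the observed agents have an unknown covariance $\Sigma\succ0$ and are uncorrelated with those of the hidden agents. That is, $\operatorname{Cov}(x_0,E^\top x_0)=E\Sigma$.

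Put $\alpha=\tau^2/r$, $\Lambda=\alpha(L+I_N)$ and $\delta=d-\mathbb Ex_0$. Define polynomials by

$$
\varphi_0=1,\qquad \varphi_1=1+z,\qquad \varphi_{n+1}=(2+z)\varphi_n-\varphi_{n-1},
$$

and write $\varphi=\varphi_{K+1}$. Then $\deg\varphi_n=n$ and $\varphi_n(0)=1$.

**Lemma 1.** *Under Assumptions 1–3, $\varphi(\Lambda)\succ0$, and for $k=1,\dots,K+1$,*

$$
\Gamma_k:=\operatorname{Cov}(y_k,y_0)=E^\top\varphi_{K+1-k}(\Lambda)\varphi(\Lambda)^{-1}E\Sigma, \tag{2}
$$

$$
\mathbb Ey_k=E^\top d-E^\top\varphi_{K+1-k}(\Lambda)\varphi(\Lambda)^{-1}\delta. \tag{3}
$$

*Proof.* Problem (1) is a regulator problem for $x_k-d$, and it splits into scalar problems in an eigenbasis of $L$. For an eigenvalue $z$ of $\Lambda$, let $P_k>0$ be the scalar Riccati solution and put $g_k=1+\alpha P_k$. The closed-loop factor at time $k$ is $1/g_{k+1}$, where

$$
g_{K+1}=1+z,\qquad g_k=2+z-1/g_{k+1}.
$$

Hence $g_{k+1}=\varphi_{K+1-k}(z)/\varphi_{K-k}(z)$, and $\varphi(z)>0$. The product of the factors telescopes. Thus $x_k-d$ equals $\varphi_{K+1-k}(\Lambda)\varphi(\Lambda)^{-1}(x_0-d)$ plus a linear function of the process noise. Taking moments gives (2) and (3). ∎

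**Problem 1.** Given the first two moments of $(y_0,\dots,y_{K+1})$, determine $N$, $r$, $L$, $E^\top d$ and $\delta$.

**Remark 1.** Two ambiguities are unavoidable. Hidden agents can be relabeled, and a hidden agent can be translated together with its target. If all agents are known to share one mean initial position, that position is given by $\mathbb Ey_0$, and $\delta$ determines the entire target formation.

## 3. Identifiability analysis

Let $\mathcal K=[E,\ LE,\ \dots,\ L^{N-1}E]$. Observability means that the columns of $\mathcal K$ span $\mathbb R^N$. The pair $(L,S)$ is called *integrally observable* if

$$
\mathcal K\,\mathbb Z^{mN}=\mathbb Z^N. \tag{4}
$$

**Theorem 1.** *Suppose that Assumptions 1–3 and (4) hold, and that $K\ge2N$. Let a second model satisfy Assumptions 1–3, with any number $N'$ of agents and the same observed agents, $\tau$ and $K$. If the two models have the same moments (2)–(3), then $N'=N$, $r'=r$, $\Sigma'=\Sigma$, and the observed agents have the same targets. After a relabeling of the hidden agents, $L'=L$ and $\delta'=\delta$.*

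*Proof.* The polynomials $\varphi_0,\dots,\varphi_K$ span all polynomials of degree at most $K$. For every such polynomial $f$, (2) gives

$$
\Phi(f):=E^\top f(\Lambda)\varphi(\Lambda)^{-1}E\Sigma=E'^\top f(\Lambda')\varphi(\Lambda')^{-1}E'\Sigma'. \tag{5}
$$

Let $\chi$ be the characteristic polynomial of $\Lambda$, and take $f=\chi^2$. The left side vanishes. Since $\Sigma'$ is invertible and $\varphi(\Lambda')\succ0$, it follows that $\chi(\Lambda')E'=0$. Division by $\chi$ now extends (5) to all polynomials. The choice $f=\varphi$ gives $\Sigma'=\Sigma$, and $f=z^j\varphi$ gives

$$
E^\top\Lambda^jE=E'^\top\Lambda'^jE'\qquad\text{for all }j\ge0.
$$

In particular, $\Lambda$ and $\Lambda'$ have the same spectral measure at an observed agent. By connectivity, the smallest atom of this measure is located at $\alpha$ and has mass $1/N$. Hence $r'=r$ and $N'=N$. The labels can then be chosen so that $E'=E$, and $E^\top L^jE=E^\top L'^jE$ for all $j$.

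The families $\{L^je_i\}$ and $\{L'^je_i\}$, with $i\in S$ and $j\ge0$, therefore have the same Gram matrix. The first spans $\mathbb R^N$, so an orthogonal matrix $O$ maps it to the second. This matrix satisfies $OL=L'O$ and $OE=E$.

By (4), $O$ maps $\mathbb Z^N$ into $\mathbb Z^N$, so it is a signed permutation matrix. Since $O\mathbf 1\in\ker L'$, all its signs agree, and $OE=E$ makes them positive. After relabeling, $L'=L$.

Finally, (3) and $\varphi_n(0)=1$ give

$$
f(0)E^\top(d-d')=E^\top f(\Lambda)\varphi(\Lambda)^{-1}(\delta-\delta')\qquad(\deg f\le K).
$$

Since $\chi(0)\ne0$, the choice $f=\chi$ yields $E^\top d=E^\top d'$. Observability then yields $\delta=\delta'$. ∎

**Remark 2.** Condition (4) can be tested before the graph is known. The first part of the proof determines $N$ and the integer matrix $\mathcal H=\mathcal K^\top\mathcal K$ without using (4). The $N\times N$ minors of $\mathcal H$ are the products of two maximal minors of $\mathcal K$. Thus (4) holds exactly when their greatest common divisor is 1. A condition that can be validated in advance is requested in [1].

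## 4. Identification algorithm

### 4.1. Reconstruction from exact moments

Under the conditions of Theorem 1, its proof gives the following procedure.

**Algorithm 1.** Inverse LQT with hidden agents.

**Step 1: Spectral data.**
1. Form $\Phi$ from (2). Find the monic polynomial $\chi_0$ of least degree such that $\Phi(z^j\chi_0)=0$ for $0\le j\le\deg\chi_0$. Extend $\Phi$ to all polynomials by division by $\chi_0$.
2. Compute $\Sigma=\Phi(\varphi)$ and $E^\top\Lambda^jE=\Phi(z^j\varphi)\Sigma^{-1}$. Obtain $r$ and $N$ from the smallest spectral atom.
3. Form $\mathcal H$ and $\mathcal H_1=\mathcal K^\top L\mathcal K$ from the matrices $E^\top L^jE$, and apply the test in Remark 2.

**Step 2: Graph and targets.**
1. Enumerate the integer vectors $c$ with $c^\top\mathcal Hc=1$, modulo $\ker\mathcal H$. They represent the vectors $\pm e_i$. Choose one vector $c_i$ from each opposite pair.
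2. Set $a_{ij}=|c_i^\top\mathcal H_1c_j|$ for $i\ne j$.
3. Solve the linear equations (3) for $E^\top d$ and $\delta$.

The enumeration is finite, but no polynomial running time is claimed for it.

### 4.2. Error analysis

Suppose that $M$ independent trajectories are observed, that $N$ is known, and that $(r,\Sigma)$ lies in a known compact set of admissible values. Estimate $(L,r,\Sigma)$ by fitting (2) to the sample covariances in least squares, over this compact set and all connected graphs on $N$ agents. Then estimate $(E^\top d,\delta)$ by fitting (3) to the sample means.

**Theorem 2.** *Assume the conditions of Theorem 1 and finite fourth moments. With probability $1-O(M^{-1})$, the estimated graph is the true one up to relabeling of the hidden agents. Under that relabeling, the errors in $r$, $E^\top d$ and $\delta$ are $O(M^{-1/2})$ in probability. The constants depend on the model.*

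*Proof.* The sample moments have mean-square error $O(M^{-1})$. The proof of Theorem 1 identifies $(L,r,\Sigma)$ from (2) alone. By compactness, the moments generated by the finitely many wrong graphs stay a positive distance from the true moments. Chebyshev's inequality gives the first claim.

For the correct graph, the map $(\alpha,\Sigma)\mapsto(\Gamma_k)$ is injective, so the estimates are consistent. Suppose that its differential vanishes in a direction $(\dot\alpha,\dot\Sigma)$. Then the derivative of $\Phi(f)$ vanishes whenever $\deg f\le K$. By Hermite interpolation, choose $f$ with value 0 and derivative 1 at every eigenvalue of $\Lambda$. This gives

$$
\dot\alpha\,E^\top(L+I_N)\varphi(\Lambda)^{-1}E\Sigma=0,
$$

so $\dot\alpha=0$. Taking for $f$ the remainder of $\varphi$ modulo $\chi$ then gives $\dot\Sigma=0$. The inverse map is therefore locally Lipschitz, which proves the rate for $r$. The coefficient matrix of (3) is smooth in $r$ and has full column rank by the proof of Theorem 1. The rate for the targets follows. ∎

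## 5. Multi-agent formation under randomly perturbed topology

### 5.1. Main result

Let $G_0$ be an arbitrary simple graph on $N$ agents. To *toggle* a pair means to add its link if absent and to delete it if present. The network $G$ is obtained from $G_0$ in one of two ways.

**(A)** Each pair is toggled independently with probability $p$, where $(1+\varepsilon)\log N/N\le p\le1/2$ and $\varepsilon>0$ is fixed.

**(B)** Each agent chooses $\Delta_0$ agents independently and uniformly, and toggles its link to each of them. Choosing itself has no effect. In addition, each pair is toggled independently with probability $p=\Delta_0/N$.

The observer need not know $G_0$.

**Theorem 3.** *There are absolute constants $C,c>0$ and $\Delta_0\in\mathbb N$ with the following property. Let $G$ be obtained from any $G_0$ by (A) or (B). Let $S$ be an independent, uniformly random set of $m$ agents, where*

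$$
C\,\frac{\log N}{\log(Np)}\le m\le N.
$$

*Then, with probability at least $1-e^{-cm}-o(1)$, the graph $G$ is connected and $(L,S)$ is integrally observable. The term $o(1)$ tends to zero as $N\to\infty$, uniformly in $G_0$, $p$ and $m$.*

On this event, Theorem 1 applies to every $r>0$, every target, every horizon $K\ge2N$, and all distributions allowed by Assumptions 2–3. The competing model in Theorem 1 need not be random or sparse.

**Corollary 1.** *Let $p$ and $m$ be as in Theorem 3 for model (A). Its conclusion holds for every random graph with independent links whose probabilities $p_{ij}$ lie in $[p,1-p]$. For the Erdős–Rényi graph $G(N,p)$, it holds for every fixed set of $m$ agents.*

*Proof.* Draw $G_0$ with independent link probabilities $(p_{ij}-p)/(1-2p)$, or arbitrarily if $p=1/2$. The second statement follows by symmetry. ∎

Condition (4) can fail only if $L$, reduced modulo some prime, has an eigenvector vanishing on $S$. The proof shows that, over all fields at once, nonconstant eigenvectors have small level sets and eigenspaces have small dimension. A few random agents then detect every eigenvector.

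Put $\Delta=Np$ and $\ell=\log N/\log\Delta$. If $p>N^{-9/10}$, the perturbation can be performed in two independent rounds, the second at rate $N^{-9/10}$. The first round can be absorbed into $G_0$. At the cost of a factor 10 in $C$, it is therefore assumed that $\Delta\le N^{1/10}$, that is, $\ell\ge10$. Both $N$ and $\Delta$ are taken large. In model (B), this fixes $\Delta_0$.

List all pairs in a uniformly random order. Let $L^{(s)}$ be the Laplacian after the first $s$ pairs are toggled. In model (B), the agents' own choices are applied beforehand. Then $L=L^{(s^*)}$ for an independent binomial variable $s^*$. Discarding probability $o(1)$, fix a value with $|s^*-\Delta N/2|\le\Delta N^{3/4}$. The range $s^*-4N\le s\le s^*$ is called the *window*.

For $s$ in the window, $L^{(s)}$ has the law given by independent toggles at the rate $p'=s/\binom N2\in[p/2,2p]$, conditioned on an event of probability at least $N^{-2}$. Consequently:

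**(T)** A property that fails with probability $O(N^{-4})$ under independent toggles at each such rate holds throughout the window with probability $1-o(1)$.

### 5.2. A union bound over all fields

An element $\lambda$ of a field $F$ defines the prime ideal $\mathfrak q=\{f\in\mathbb Z[z]:f(\lambda)=0\}$. Its *norm* is $|\mathfrak q|=|\mathbb Z[z]/\mathfrak q|$, which may be infinite. For a matrix $B$ over $\mathbb Z[z]$, the rank of $B(\lambda)$ depends only on $\mathfrak q$ and is written $\operatorname{rk}_{\mathfrak q}B$. If $\mathfrak p\subseteq\mathfrak q$, then $\operatorname{rk}_{\mathfrak p}B\ge\operatorname{rk}_{\mathfrak q}B$ and $|\mathfrak p|\ge|\mathfrak q|$.

Call $B$ *tame* if each of its minors has degree at most $N^2$ and coefficient $\ell^1$-norm at most $2^{N^2}$. Every minor used below is, up to sign, a determinant of order at most $N+1$ whose entries have degree at most 1 and norm at most $N$. All matrices used below are therefore tame.

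**Lemma 2.** *Let $B_0,\dots,B_n$, with $n\le N^2$, be tame random matrices adapted to a filtration. There is a fixed family of $N^{O(1)}$ adapted sequences of prime ideals $(\mathfrak p_0,\dots,\mathfrak p_n)$, each changing at most twice, with the following property. For every outcome and every prime ideal $\mathfrak q$, one of the sequences satisfies*

$$
\mathfrak p_j\subseteq\mathfrak q,\qquad \operatorname{rk}_{\mathfrak p_j}B_j=\operatorname{rk}_{\mathfrak q}B_j\qquad(0\le j\le n).
$$

*Proof.* Start from $\mathfrak p=(0)$. Suppose that at time $j$ the rank at the current $\mathfrak p\subseteq\mathfrak q$ exceeds the rank at $\mathfrak q$. Let $g$ be the first minor of $B_j$ of order $\operatorname{rk}_{\mathfrak p}B_j$ outside $\mathfrak p$. Then $g\in\mathfrak q$, so $\mathfrak q$ contains a minimal prime over $\mathfrak p+(g)$. Move to that prime, and repeat if necessary. Since $\mathbb Z[z]$ has Krull dimension two, there are at most two moves in total.

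The first move selects an irreducible factor $f$ of a nonzero minor $g_0$, which leaves at most $2N^2$ options. If $f$ is a prime number, the second move selects a factor of $g$ modulo $f$, with at most $N^2$ options.

Otherwise $f$ is primitive, and the second ideal contains a prime divisor of the nonzero resultant of $f$ and $g$. The Mahler measure of $f$ is at most $\|g_0\|_1$, so

$$
|\operatorname{Res}(f,g)|\le\|g_0\|_1^{\deg g}\,\|g\|_1^{\deg f}\le2^{2N^4}.
$$

Each prime divisor gives at most $\deg f$ ideals, for at most $2N^6$ options in all.

Index the sequences by the times of the moves and the numbers of the selected options, ignoring unavailable options. Each index defines an adapted sequence, and there are $N^{O(1)}$ indices. ∎

**Lemma 3.** *Let $B_0$ be fixed. Let $B_j$ be obtained by appending independent random rows $b_1,\dots,b_j$, where $j\le n\le N^2$ and all $B_j$ are tame. Let $\mathcal C$ be a fixed class of triples $(F,\lambda,u)$ such that*

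$$
B_0(\lambda)u=0,\qquad \dim\ker B_0(\lambda)\le\kappa,\qquad \mathbb P\big(b_j(\lambda)u=0\big)\le\rho\le1\quad\text{for all }j.
$$

*The probability that some member of $\mathcal C$ satisfies $B_n(\lambda)u=0$ is at most*

$$
N^{O(1)}\binom{n}{\le\kappa+2}\rho^{\,n-\kappa-2}.
$$

*Proof.* Fix a sequence from Lemma 2. A *witness* at step $j$ is a member $(F',\lambda',u')$ of $\mathcal C$ such that $B_{j-1}(\lambda')u'=0$, its ideal $\mathfrak q'$ contains $\mathfrak p_{j-1}$, and $B_{j-1}$ has the same rank at these two ideals. Call the step *idle* if a witness exists and appending $b_j$ does not increase the rank at $\mathfrak p_{j-1}$.

A witness can be selected before $b_j$ is revealed. At an idle step,

$$
\operatorname{rk}_{\mathfrak q'}B_j\le\operatorname{rk}_{\mathfrak p_{j-1}}B_j=\operatorname{rk}_{\mathfrak q'}B_{j-1},
$$

so $b_j(\lambda')u'=0$. Each step is thus idle with conditional probability at most $\rho$.

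Now suppose that a member of $\mathcal C$ satisfies all rows, and take the sequence that follows its ideal. The rank increases at most $\kappa$ times and the sequence changes at most twice. Every other step is idle. A union bound over the sequence and the exceptional steps completes the proof. ∎

### 5.3. Expansion of nearly constant vectors

For a vector $v$, let $\operatorname{wt}(v)$ be the least number of entries that must be changed to make it constant.

**Lemma 4.** *There is an absolute constant $\gamma>0$ such that the following holds with probability $1-o(1)$. For every $s$ in the window, every field $F$, and every $v\in F^N$ with $\operatorname{wt}(v)\le\gamma N$,*

$$
\operatorname{wt}(L^{(s)}v)\ge\min\{\sqrt\Delta\,\operatorname{wt}(v),\ 2\gamma N\}. \tag{6}
$$

*Proof.* After subtracting a constant, $v$ has support $T$ with $t=|T|=\operatorname{wt}(v)\ge1$. For $j\notin T$, put $a_j=(a_{ji})_{i\in T}$, so that $(L^{(s)}v)_j=-a_j\cdot v$. If (6) fails, there is $y\in F$ such that the equation

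$$
a_j\cdot v=y \tag{7}
$$

fails for fewer than $\min\{\sqrt\Delta\,t,2\gamma N\}$ indices $j\notin T$. Put $c_0=192^{-2}$.

*Case 1: $t\le c_0N/\Delta$.* A set of $n=\lceil\beta\Delta t\rceil$ toggles, called *probes*, is selected, where $0<\beta\le1$.

In model (B), take $\beta=1$ and use the choices made by the agents of $T$.

In model (A), consider the toggled pairs between $T$ and its complement at the start of the window. Their number is hypergeometric with mean $(1-o(1))\Delta t$. For sufficiently small $\beta=\beta(\varepsilon)$, Chernoff's bound shows that it is below $n$ with probability at most $N^{-(1+\varepsilon/4)t}$. Summed over all $T$, this is $o(1)$. Also, with probability $1-o(1)$, no agent belongs to more than $N/4$ toggled pairs. For given $s$ and $T$, it therefore suffices to condition on the number of crossing toggles being some value in $[n,tN/4]$. Take the last $n$ of them as probes.

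In both models, condition on all other toggles. Given the earlier probes, the far endpoint of the next probe lies in any set $U$ with probability at most $2|U|/N$.

Let $D$ be the set of indices where (7) fails before the probes are applied. Fewer than $\sqrt\Delta\,t\le n/2$ equations fail afterwards, so $|D|\le3n/2$. An index outside $D\cup T$ that is hit by exactly one probe violates (7), because $v$ has no zero on $T$. Hence at least $n/2$ probes end in $D\cup T$ or share their endpoint with another probe. At least $n/4$ probes then end in $D\cup T$ or at an earlier endpoint. This set has size at most $3n$. For fixed $D$, the probability is therefore at most

$$
2^n(6n/N)^{n/4}=(96n/N)^{n/4}.
$$

To count the possible sets $D$, consider the integer matrix with rows $(a_j,1)$, $j\notin T$, before the probes. The rows satisfying (7) are exactly those in the span of some set of at most $t+1$ rows. Thus $D$ is determined by that set and the characteristic. A characteristic dividing no nonzero minor gives the same sets as characteristic zero. There are $(N/t)^{O(t)}$ minors, and each nonzero one has at most $(t+1)^2$ prime divisors. Including the choice of $T$, there are at most $(N/t)^{C_1t}$ cases, with $C_1$ absolute.

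Put $x=N/(\Delta t)\ge1/c_0$. Then $96n/N\le192/x\le x^{-1/2}$. For large $\Delta$, the total probability at size $t$ is at most

$$
\big[(\Delta x)^{C_1}x^{-\beta\Delta/8}\big]^t\le(t/N)^{4t}.
$$

The sum over $t$ and over the window is $o(1)$.

*Case 2: $c_0N/\Delta<t\le\gamma N$.* By (T), independent toggles may be used. Fix $(F,v,y)$ and $j\notin T$. Condition on all but $\lceil c_0N/\Delta\rceil$ entries of $a_j$. None of the remaining entries is toggled with probability at least $1/2$, and exactly one is toggled with probability at least $c_0/4$. If (7) holds in the first situation, it fails in the second. So (7) holds with probability at most $1-c_0/4$.

Fix $T$ and the set of failing indices. Apply Lemma 3 to the other rows, with $B_0=0$, $u=(v_T,-y)$ and $\kappa=t+1$. The total probability is at most

$$
N^{O(1)}\binom{N}{\le2\gamma N}^3(1-c_0/4)^{N/2}.
$$

This is exponentially small for a sufficiently small absolute $\gamma$. ∎

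### 5.4. Level sets of eigenvectors

Call $v\in F^N$ *$\Theta$-dispersed* if, for every additive subgroup of $F$ of order at most $\Theta$, more than $\gamma N$ entries of $v$ lie outside any given coset of that subgroup.

**Lemma 5.** *There is an absolute integer $\Theta_0$ such that the following holds throughout the window with probability $1-o(1)$. For every integer $\Theta\in[\Theta_0,\Delta^{1/4}]$, no $\Theta$-dispersed eigenvector of $L^{(s)}$, over any field, is constant on a set of size at least $\Theta^{-1/20}N$.*

*Proof.* By (T), use independent toggles at a rate $p'\in[p/2,2p]$, and write $L$ for the resulting Laplacian. In model (B), absorb the agents' own choices into $G_0$.

*Step 1: a rough nullity bound.* With exponentially small failure probability,

$$
\dim\ker(L_T-\lambda I)\le10N/\sqrt\Delta\qquad\text{for all }T,\ F,\ \lambda. \tag{8}
$$

Suppose that the nullity is $k>10N/\sqrt\Delta$. A symmetric matrix has a nonsingular principal submatrix whose order is its rank. Hence $T=P\sqcup U$, where $|U|=k$, the matrix $L_P-\lambda I$ is invertible, and its Schur complement is zero. For $i<j$ in $U$, this means that

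$$
a_{ij}\det(L_P-\lambda I)+L_{iP}\operatorname{adj}(L_P-\lambda I)L_{Pj}=0.
$$

Condition on all pairs not inside $U$. For fixed $\lambda$ with nonzero determinant, each equation determines $a_{ij}$, and so holds with probability at most $1-p/2$. Lemma 3, with one column and $u=1$, gives the bound

$$
N^{O(1)}(1-p/2)^{\binom k2-3}\le e^{-20N}.
$$

There are at most $3^N$ choices of $(P,U)$, which proves (8).

*Step 2: randomness that preserves $L_T$.* Fix a set $Z$ with $|Z|\ge\Theta^{-1/20}N$, and let $T$ be its complement. Constant vectors are not dispersed, so assume $T\ne\emptyset$.

By Hoeffding's inequality, $Z$ has a split into two parts with the following property. For each $j\in T$, both the $G_0$-neighbors and the $G_0$-nonneighbors of $j$ in $Z$ are divided with discrepancy at most $N^{2/3}$. For each $j$, match all but at most $2N^{2/3}$ agents $i$ of the first part to distinct agents $i'$ of the second part having the same $G_0$-adjacency to $j$. Let $Z'$ consist of the agents of the first part that are unmatched for at most $\gamma N/8$ indices $j$. Only $O(N^{2/3})$ agents are lost, so $|Z'|\ge|Z|/3$. These choices depend only on $G_0$ and $Z$.

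Condition on the sums $a_{ij}+a_{i'j}$ of matched entries with $i\in Z'$, and on all other links. This determines $L_T$. Let $J_i$ be the set of indices $j$ for which the sum equals 1. The entries $a_{ij}$, with $i\in Z'$ and $j\in J_i$, are now independent fair coins.

Before this conditioning, each matched $j$ belongs to $J_i$ independently with probability $2p'(1-p')\ge p/2$. If $U\subseteq T$ and $|U|\ge\gamma N/4$, Chernoff's bound gives

$$
\mathbb P\big(|J_i\cap U|<\gamma\Delta/32\big)\le e^{-\gamma\Delta/128},
$$

and these events are independent over $i$. Outside an event of probability at most $8^Ne^{-\gamma\sqrt\Delta N/128}\le e^{-N}$, all such $Z$ and $U$ therefore satisfy

$$
|J_i\cap U|\ge\gamma\Delta/32\quad\text{for all but at most }N/\sqrt\Delta\text{ agents }i\in Z'. \tag{9}
$$

*Step 3: anti-concentration.* Let $v$ be $\Theta$-dispersed and equal to $y$ on $Z$. Put $w=v-y\mathbf 1$. If $Lv=\lambda v$, then

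$$
(L_T-\lambda I)w_T-\lambda y\mathbf 1=0,\qquad \sum_{j\in T}a_{ij}w_j+\lambda y=0\quad(i\in Z'). \tag{10}
$$

For fixed $(F,\lambda,v)$, let $\rho_i$ be the conditional probability of the equation indexed by $i$. Let $\xi$ be a Haar-random character, with values in $\mathbb R/\mathbb Z$, of the additive group generated by the $w_j$. Fourier inversion gives

$$
\rho_i\le\mathbb E_\xi\prod_{j\in J_i}|\cos\pi\xi(w_j)|\le\mathbb E_\xi\exp\big(-4|J_i\cap U_\xi|/\Theta^2\big),
$$

where $U_\xi=\{j:\|\xi(w_j)\|_{\mathbb T}\ge1/\Theta\}$. Call $\xi$ *light* if $|U_\xi|<\gamma N/4$.

To bound the measure of the light characters, pick indices successively and independently of $\xi$. Each pick is uniform among the indices $j$ for which $w_j$ lies outside the group generated by the earlier picks. Stop when that group has more than $\Theta$ elements. Dispersion leaves more than $\gamma N$ options at each pick. For light $\xi$, each pick thus avoids $U_\xi$ with conditional probability at least $3/4$.

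If the characteristic is zero or exceeds $\Theta$, there is one pick. Averaged over $\xi$, it avoids $U_\xi$ with probability at most $3/\Theta$. The light characters then have measure at most $4/\Theta$.

If the characteristic is a prime $q\le\Theta$, there are $k$ linearly independent picks, where $k$ is least with $q^k>\Theta$. They all avoid $U_\xi$ exactly when $\xi$ vanishes on them, which has probability $q^{-k}$. The light characters then have measure at most $(4/(3q))^k\le q^{-k/2}\le\Theta^{-1/2}$.

Applying (9) to each $U_\xi$ with $\xi$ not light, and using $\Theta\le\Delta^{1/4}$, gives

$$
\frac1{|Z'|}\sum_{i\in Z'}\rho_i\le\frac4{\sqrt\Theta}+\frac{N}{\sqrt\Delta\,|Z'|}+e^{-\gamma\Delta/(8\Theta^2)}\le\frac5{\sqrt\Theta}.
$$

Hence at least $|Z|/6$ agents $i\in Z'$ have $\rho_i\le10\Theta^{-1/2}$.

*Step 4: the union bound.* Fix this set of agents, in at most $2^{|Z|}$ ways. Apply Lemma 3 to their rows, with the first block of (10) as $B_0$ and $u=(w_T,y)$. By (8), it suffices to take $\kappa=10N/\sqrt\Delta+1$, and $\kappa+2\le|Z|/42$ for large $\Delta$. Summing over the sets $Z$ of a given size $n$ gives at most

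$$
N^{O(1)}\big(e\Theta^{1/20}\big)^n\,4^n\big(10\Theta^{-1/2}\big)^{n/7}\le N^{O(1)}\big(16\Theta^{-3/140}\big)^n.
$$

For large $\Theta_0$, this is at most $N^{O(1)}2^{-n}$. Since $n\ge N^{0.99}$, the sum over $n$ and $\Theta$ is $O(N^{-4})$. ∎

For $2\le x\le\infty$, define the nonincreasing function

$$
\theta(x)=\min\big\{1-\gamma,\ \min(x,N)^{-c_1/\ell}\big\}.
$$

**Proposition 1.** *There is an absolute $c_1>0$ with the following property. Let $L^{(s)}$ satisfy the conclusions of Lemmas 4 and 5. Let $\lambda\in F$ have ideal $\mathfrak q$, and let a subspace $V\subseteq\ker(L^{(s)}-\lambda I)$ have dimension $k\ge1$ modulo constant vectors. Any set on which all vectors of $V$ are constant has size at most $\theta(|\mathfrak q|^k)N$.*

*Proof.* Choose $v^{(1)},\dots,v^{(k)}\in V$ independent modulo constants. Put $v=\sum_i\zeta_iv^{(i)}$ with indeterminates $\zeta_i$. This is a nonconstant eigenvector over $F(\zeta_1,\dots,\zeta_k)$, and it is constant on the set in question. Since $\operatorname{wt}(\lambda v)\le\operatorname{wt}(v)$, inequality (6) forces $\operatorname{wt}(v)>\gamma N$. This proves the bound $(1-\gamma)N$.

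Let $X$ be the additive group generated by the differences $v_i-v_j$. Each $\lambda v_i=(L^{(s)}v)_i$ belongs to $X$, so $X$ is a module over $\mathbb Z[z]/\mathfrak q$. It contains $k$ elements that are independent over $F$. Thus $|X|\ge|\mathfrak q|^k$.

Put $x=\min(|\mathfrak q|^k,N)$ and $\Theta=\lfloor x^{1/(4\ell)}\rfloor\le\Delta^{1/4}$. Suppose that $v$ is not $\Theta$-dispersed, as witnessed by a subgroup $X_0$. Define

$$
X_j=X_0+\lambda X_0+\dots+\lambda^jX_0,\qquad t_j=\operatorname{wt}(v\bmod X_j).
$$

Then $t_{j+1}\le t_j\le\gamma N$ and $\operatorname{wt}(\lambda v\bmod X_{j+1})\le t_j$.

The entries of $v\bmod X_{j+1}$ lie in a finite-dimensional space over the prime field, and such a space embeds additively in a field. So (6) applies and gives $t_{j+1}\le t_j/\sqrt\Delta$. For $j=\lceil2\ell\rceil$, it follows that $t_j=0$. Therefore

$$
|X|\le|X_j|\le\Theta^{j+1}\le\Theta^{3\ell}\le x^{3/4},
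$$

which is a contradiction.

Hence $v$ is $\Theta$-dispersed. If $\Theta\ge\Theta_0$, Lemma 5 gives the bound $\Theta^{-1/20}N\le x^{-1/(160\ell)}N$. Otherwise $x^{1/\ell}<\Theta_0^4$, and $x^{-c_1/\ell}\ge1-\gamma$ for sufficiently small $c_1$. ∎

### 5.5. Proof of Theorem 3

Lemmas 4 and 5 hold throughout the window with probability $1-o(1)$. On this event $G$ is connected. Otherwise the indicator of a component would be a nonconstant rational eigenvector with a level set of size at least $N/2$, whereas $\theta(\infty)\le\Delta^{-c_1}<1/2$.

Choose an absolute $\omega\in(0,1/4)$ such that $\binom{m}{\le\omega m}\le(1-\gamma)^{-m/4}$ for all $m$. Put $h=\lfloor\omega m/4\rfloor$. The ratio $h/\ell$ can be made as large as required by increasing $C$.

The same union bound is used twice below. Ideals of norm $x\le N$ are treated one at a time. There are at most $x$ of each norm, since they correspond to monic irreducible polynomials of a given degree over a given prime field. Ideals of larger norm are covered by the $N^{O(1)}$ sequences of Lemma 2, with $x=N$. Only steps at which the current ideal has norm above $N$ are then counted, and the two steps at which it may change are exempted. If each case has probability at most $a\,x^{-b}$, with $b$ a large absolute constant, the total is at most

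$$
a\Big(\sum_{x\ge2}x^{1-b}+N^{O(1)-b}\Big)\le a. \tag{11}
$$

*Step 1: every eigenspace has dimension at most $2h$.* Toggling $\{i,j\}$ changes the symmetric matrix $B=L^{(s)}-\lambda I$ by $\pm gg^\top$, where $g=e_i-e_j$. The nullity thus changes by at most one.

If some $v\in\ker B$ has $v_i\ne v_j$, the nullity decreases. Indeed, multiplying $(B\pm gg^\top)u=0$ by $v^\top$ gives $g^\top u=0$, so the new kernel is $\ker B\cap g^\perp$.

The next pair is uniform among at least $N^2/4$ remaining pairs. Suppose that the current matrix satisfies Proposition 1 and has nullity above $h$ at an ideal of norm at least $x$. The conditional probability that the nullity does not decrease is at most

$$
2\theta(x^h)\le\rho:=2^{-16}x^{-c_1/(2\ell)}.
$$

This inequality holds because $\min(x^h,N)^{1/\ell}$ is at least $x^{1/\ell}$ and is also at least the large number $\min(2^{h/\ell},\Delta)$.

Suppose that the nullity at time $s^*$ exceeds $2h$. Take the longest final segment of the window on which it stays above $h$, and let $n$ be its number of steps. If the segment starts after the beginning of the window, it starts at nullity $h+1$. Then $n\ge h$, and at least half of its steps are not decreases. Otherwise $n=4N$, and at least $3N/2$ steps are not decreases, because the nullity is at most $N$.

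After exempting two steps, at least $n/8$ such steps remain in either case. The probability is therefore at most

$$
\sum_{n\ge h}2^n\rho^{n/8}\le2^{1-h}x^{-c_1h/(16\ell)}.
$$

Apply (11), using the matrices $L^{(s)}-zI$ in Lemma 2. Outside a further event of probability at most $2^{1-h}$, every eigenspace of $L$ over every field has dimension at most $2h$.

*Step 2: no eigenvector vanishes on $S$.* Fix such an $L$ satisfying Proposition 1. A uniform set of $m$ agents can be coupled to contain $m$ independent uniform agents $i_1,\dots,i_m$. Let $B_j$ be $L-zI$ with the rows $e_{i_1}^\top,\dots,e_{i_j}^\top$ appended.

For $j\ge1$, the kernel of $B_j(\lambda)$ contains no nonzero constant vector. If this kernel is nonzero, its common zero set has size at most $\theta(x)N$ by Proposition 1. The next row thus leaves it unchanged with conditional probability at most $\theta(x)$.

If $B_m(\lambda)$ has a nonzero kernel, the nullity has dropped at most $2h$ times. Exempt those steps, the first step, and the two possible changes of ideal. These are at most $2h+3\le\omega m$ steps. The probability is at most

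$$
\binom{m}{\le\omega m}\theta(x)^{3m/4}\le\theta(x)^{m/2}\le(1-\gamma)^{m/4}x^{-c_1m/(4\ell)}.
$$

By (11), except with probability at most $(1-\gamma)^{m/4}$, no eigenvector of $L$ over any field vanishes on $S$.

*Step 3: conclusion.* If (4) fails, then $\mathcal K$ has rank below $N$ modulo some prime $q$. By the Cayley–Hamilton theorem, the nonzero space $\ker\mathcal K^\top$ over $\overline{\mathbb F}_q$ is invariant under $L$. It contains an eigenvector, which vanishes on $S$. Step 2 excludes this. The total failure probability is at most

$$
2^{1-h}+(1-\gamma)^{m/4}+o(1)\le e^{-cm}+o(1).\qquad∎
$$

## 6. Examples

Both examples use the following fact. If a real eigenvector $v$ of $L$ vanishes on $S$, then replacing $d$ by $d+v$ leaves the observations unchanged, because all closed-loop matrices are functions of $L$.

### 6.1. The six-agent formation

In the formation example of [1], agents 1, 2, 3 form a triangle, and agents 6, 5, 4 are attached to them, respectively. Take $S=\{4,5\}$. The identities

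$$
e_3=e_4-Le_4,\qquad e_2=e_5-Le_5,
$$

$$
e_1=3e_3-e_2-e_4-Le_3,\qquad e_6=3e_1-e_2-e_3-Le_1
$$

prove (4). Under Assumptions 2–3 and for $K\ge12$, noisy positions of these two agents solve Problem 1.

One agent is not enough. The automorphism group of the graph is nonabelian, so $L$ has a repeated eigenvalue. Some eigenvector therefore vanishes at any given agent.

### 6.2. The perturbations cannot be made substantially smaller

Let $G_0$ be complete and $m\le N/2$. If two hidden agents $i$ and $j$ are touched by no toggle, then $e_i-e_j$ is an eigenvector vanishing on $S$, and the targets are not identifiable.

For independent toggles with $p\le(1-\varepsilon)\log N/N$, the untouched agents are the isolated vertices of $G(N,p)$. Their number tends to infinity in probability, and a random $S$ misses two of them with probability tending to one. The threshold in (A) is therefore sharp.

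Any perturbation with fewer than $N/5$ toggles leaves more than $3N/5$ agents untouched. For large $N$, two of them are hidden, however $S$ is chosen. The linear number of changes in (B) is therefore optimal up to a constant factor.

## 7. Conclusions

The inverse LQT problem with hidden agents has been studied for identical single integrators on an unweighted graph. After a slight random perturbation of any topology, $m\ge C\log N/\log(Np)$ random agents make the network integrally observable with probability at least $1-e^{-cm}-o(1)$. Under the stated horizon and excitation assumptions, their noisy positions then determine the network size, the graph, the input weight and all targets relative to the mean initial positions.

These results concern identifiability. The absolute constants are large, and neither the number of trajectories nor the running time has been bounded polynomially in $N$. The amount of perturbation is optimal, but the bound on $m$ is not claimed to be. Whether a bounded number of agents suffices near the connectivity threshold is not settled here, nor is the extension to agents with different dynamics or input weights.

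## References

[1] Y. Li, C. Yu, H. Fang, J. Chen. Inverse optimal control for linear quadratic tracking with unknown target states. arXiv:2402.17247.

[2] R. E. Kalman. When is a linear control system optimal? *Journal of Basic Engineering* 86, 1964.

[3] H. Zhang, J. Umenberger, X. Hu. Inverse quadratic optimal control for discrete-time linear systems. arXiv:1810.12590.

[4] C. Yu, Y. Li, H. Fang, J. Chen. System identification approach for inverse optimal control of finite-horizon linear quadratic regulators. *Automatica* 129, 2021.

[5] H. Zhang, A. Ringh. Statistically consistent inverse optimal control for discrete-time indefinite linear-quadratic systems. *Automatica* 166, 2024.

[6] V. Geadah, J. Arbelaiz, H. Ritz, N. D. Daw, J. D. Cohen, J. W. Pillow. Inferring system and optimal control parameters of closed-loop systems from partial observations. arXiv:2502.15014.

[7] M. Yu, Y.-H. Ni. Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics. arXiv:2608.11932.

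[8] M. Nabi-Abdolyousefi, M. Mesbahi. A sieve method for consensus-type network tomography. arXiv:1111.0683.

[9] M. Tyloo. Network reconstruction in consensus algorithms with hidden agents. arXiv:2604.05709.

[10] E. Blåsten, H. Isozaki, M. Lassas, J. Lu. Gel'fand's inverse problem for the graph Laplacian. arXiv:2101.10026.

[11] H. J. van Waarde, P. Tesi, M. K. Camlibel. Identifiability of undirected dynamical networks: a graph-theoretic approach. *IEEE Control Systems Letters* 2, 2018.

[12] T. Kalinowski, N. Kamčev, B. Sudakov. The zero forcing number of graphs. *SIAM Journal on Discrete Mathematics* 33, 2019.

[13] W. Wang, C.-X. Xu. A sufficient condition for a family of graphs being determined by their generalized spectra. *European Journal of Combinatorics* 27, 2006.

[14] Z. Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047.

[15] N. Van de Berg, A. Van Werde. Are sparse graphs typically determined by their spectrum? arXiv:2602.22757.

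[16] N. J. Christoffersen, K. Luh, H. H. Nguyen, J. Wang. Eigenvalue gaps of the Laplacian of random graphs. arXiv:2501.00234.

[17] M. Anastos, M. Kwan, B. Moore. Smoothed analysis for graph isomorphism. *Proceedings of STOC*, 2025.

[18] H. H. Nguyen, M. M. Wood. Random integral matrices: universality of surjectivity and the cokernel. *Inventiones Mathematicae* 228, 2022.

[19] K. P. Costello, V. H. Vu. The rank of random graphs. *Random Structures & Algorithms* 33, 2008.
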